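# Convergent Updates as Bregman Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider algorithms that keep only a weight vector and update it on one linear constraint at a time. AdaBoost and the Widrow–Hoff rule are examples. The standard way to make such an algorithm converge is to derive its update from a Bregman divergence. We prove that in dimension at least three there is no other way. Suppose an update is continuous, does nothing when the constraint holds, and otherwise reduces the violation. Then either it cycles forever on some solvable system of linear equations, or there is a strictly convex function for which every step is exactly a mirror descent step. We do not assume that the update is differentiable or that it minimizes anything. In particular, a continuous rule for projecting onto hyperplanes avoids such cycles if and only if it is a Bregman projection. This is false in dimension two. For boosting, we obtain conditions on the corrective update that are both necessary and sufficient for avoiding periodic failure.

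## 1 Introduction

Many learning algorithms remember nothing except a weight vector, which they adjust whenever they are shown a linear constraint that it violates. In AdaBoost [FS97, SS98] the weight vector is a distribution $d_t$ on $m$ training examples. The weak learner returns a hypothesis whose margins form a vector $u_t\in[-1,1]^m$ with a positive *edge* $d_t\cdot u_t$. The next distribution is given by

$$d_{t+1,i}\propto d_{t,i}\exp(-\alpha_t u_{t,i}), \tag{1.1}$$

and $\alpha_t$ becomes the weight of the hypothesis in the final vote. Kivinen and Warmuth [KW99] call the update *corrective* if $d_{t+1}\cdot u_t=0$. They show that $d_{t+1}$ is then the point of this hyperplane that minimizes the relative entropy $\Delta(d,d_t)=\sum_i d_i\ln(d_i/d_{t,i})$.

More generally, a strictly convex differentiable function $F$ defines a *Bregman divergence*

$$\Delta_F(y,x)=F(y)-F(x)-\nabla F(x)\cdot(y-x). \tag{1.2}$$

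Suppose we minimize $\Delta_F(y,x)$ subject to a constraint $a\cdot y=b$, or after adding a loss that depends on $a\cdot y$. The solution has the form

$$\nabla F(y)=\nabla F(x)+\eta a \tag{1.3}$$

for a scalar $\eta$. This is the update of Bregman's projection method [Bre67], of mirror descent [NY83], and of a large family of on-line learning algorithms [KW97, GLS01]. The map $\nabla F$ is called the *link function*.

Kivinen and Warmuth ask which other divergences, losses and learning rates give working algorithms. Behind this lies a more basic question: *does every working update come from a divergence?* There is little reason to expect so. An update rule in $\mathbf R^n$ consists of $n$ functions of $2n$ variables, while $F$ is a single function of $n$ variables.

Our main result is that the answer is yes. Let $n\ge3$, and take any continuous rule that leaves a satisfied equation alone and reduces the error on a violated one. Suppose that it never runs in a closed loop on a solvable system of equations. *Then there is an essentially unique strictly convex $F$ such that every step of the rule satisfies (1.3).* The identity is exact, and it holds for steps of every length. Thus both the link function and its convex potential are consequences of convergence.

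For an example, take the rule that moves to the nearest point of the hyperplane in the $\ell_{4/3}$ norm. It moves in the direction $(a_1^3,\ldots,a_n^3)$. In the plane it never cycles on a solvable system, although it has no link function. In $\mathbf R^3$ it fails on the solvable system

$$q_1+q_2=2,\qquad q_1+q_3=3,\qquad 2^{1/3}q_1+q_2+q_3=0, \tag{1.4}$$

where it visits $(0,0,0)$, $(1,1,0)$ and $(2,1,1)$ forever. By our theorem, every rule that is not of the form (1.3) has a failure of this kind.

The proof has two parts. Excluding cycles of lengths two and three gives an incidence structure, from which we construct a link function. Excluding long cycles then forces this function to be a gradient.

In boosting some cycles are harmless, since the hypotheses in them may already have a perfect vote. We therefore give two further characterizations, both for continuous corrective updates. If the vote weight $\alpha_t$ is chosen from $d_t$ and $u_t$, then the vote has no negative margin on any cycle exactly when the steps satisfy the usual progress inequality for some Bregman divergence. Suppose instead that the vote may be chosen afterwards, and that the update agrees with entropy projection on two-valued hypotheses. Then the divergence must be the relative entropy, and the exact condition is

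$$d_{t+1,i}\ge d_{t,i}\exp(-\alpha_tu_{t,i})\quad\text{for some }\alpha_t>0\text{ and all }i. \tag{1.5}$$

Most earlier work goes in the opposite direction, starting from a divergence or a potential. See [Bre67, CL81, BB97] for convex feasibility and [CSS02, NP14] for boosting. Duffy and Helmbold [DH99] give conditions under which a given potential does or does not boost. Srebro et al. [SST11] show that in a broad class of on-line problems *some* mirror descent algorithm is nearly optimal, which leaves open what other algorithms there are. Gunasekar et al. [GWS21] extend mirror descent to metrics that have no potential, and prove convergence for a single smooth and strongly convex objective. Soleymani et al. [SFJ26] use circulation around loops to decide against which deviations a given mirror descent algorithm has low regret.

The closest earlier converse that we know is due to Csiszár [Csi91]. He derives separable Bregman divergences from axioms, including locality and transitivity, for projections onto affine subspaces of all dimensions. These axioms prescribe how the projections fit together. Here only hyperplanes are used, and the structure is deduced from the absence of cycles. Our theorem is also a nonlinear relative of the characterization of Euclidean norms by projections of norm one [Kak39], which likewise needs three dimensions.

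Section 2 defines the update rules and their cycles. Section 3 states the main theorem and derives it from three lemmas. The link function is constructed in Section 4, and Section 5 treats boosting. Appendix A proves the two lemmas about long cycles. Appendix B gives the counterexample in the plane.

## 2 The update rules

Let $X\subseteq\mathbf R^n$ be nonempty, open and convex. The main case is $X=\mathbf R^n$. A *constraint* is a hyperplane $H=\{q\mid a\cdot q=b\}$ that meets $X$. An *update rule* is a continuous map that assigns to a point $x\in X$ and a constraint $H$ a point $\Phi(x,H)\in X$, subject to two conditions.

**(R1)** If $x\in H$, then $\Phi(x,H)=x$.

**(R2)** If $x\notin H$, then $\Phi(x,H)$ is strictly closer to $H$ than $x$ is.

The rule is *corrective* if always $\Phi(x,H)\in H$. It *overshoots* if some $x$ and $\Phi(x,H)$ lie strictly on opposite sides of $H$.

The normalized Widrow–Hoff rule with a learning rate in $(0,2)$ is an update rule on $\mathbf R^n$. Entropy projection is a corrective rule on the interior of the probability simplex. AdaBoost's approximate projection is also an update rule, once each margin vector is scaled to have maximum norm one.

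If $x\notin H$ and $y=\Phi(x,H)$, we speak of a *step* from $x$ to $y$. Its *normal* is the unit vector $a$ orthogonal to $H$ that points from $x$ towards $H$. By (R2),

$$a\cdot(y-x)>0. \tag{2.1}$$

A *cycle* is a nonempty finite sequence of consecutive steps that ends where it began. It is *consistent* if its hyperplanes have a common point in $\mathbf R^n$. A consistent cycle thus gives a solvable linear system and a starting point from which the rule repeats the same errors forever.

It is convenient to describe a constraint by its point nearest to $x$. For $\xi\ne0$ with $x+\xi\in X$, let $\Phi_x(\xi)=\Phi(x,H)$, where $H$ passes through $x+\xi$ and is orthogonal to $\xi$. Put $\Phi_x(0)=x$. Then $\Phi_x(\xi)$ is jointly continuous. At $\xi=0$ this follows from (R1) and the compactness of the set of unit normals.

**Lemma 1** *Every point of $X$ is the centre of an open ball $U\subseteq X$ with the following property. There is $\rho>0$ such that for all $x\in U$ the map $\Phi_x$ is defined for $|\xi|\le\rho$, and every $y\in U$ equals $\Phi_x(\xi)$ for some $|\xi|<\rho$.*

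**Proof** Given $x_0$, choose $\rho$ so that $X$ contains the closed ball of radius $2\rho$ around $x_0$. By (2.1) and compactness, there is $r\in(0,\rho)$ such that $\xi\cdot(\Phi_x(\xi)-x)\ge2r\rho$ whenever $|x-x_0|\le\rho$ and $|\xi|=\rho$. Let $U$ have radius $r$. For $x,y\in U$, the vector field $\xi\mapsto\Phi_x(\xi)-y$ points strictly outwards on the sphere $|\xi|=\rho$. By Brouwer's theorem it vanishes somewhere inside. □

In particular, any two distinct points of $U$ are joined by a step in each direction.

## 3 Convergent updates as divergence minimization

We can now state the main result. Its first part is the converse announced in the introduction. The second part is the standard convergence argument [Bre67, BB97], which we include for completeness.

**Theorem 1** *Let $n\ge3$, and let $\Phi$ be an update rule on $X$.*

*(i) If $\Phi$ has no consistent cycle, then there is a continuously differentiable, strictly convex $F\colon X\to\mathbf R$ such that every step from $x$ to $y$ with normal $a$ satisfies*

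$$\nabla F(y)=\nabla F(x)+\eta a\quad\text{for some }\eta>0. \tag{3.1}$$

*The function $F$ is unique up to a positive factor and the addition of an affine function.*

*(ii) Conversely, suppose that $\Phi$ satisfies (3.1) for such an $F$ and does not overshoot. Then it has no consistent cycle. Further, consider a run that uses finitely many constraints with a common point, each infinitely often. If the run stays in a compact subset of $X$, it converges to a common point of the constraints.*

The learning rate $\eta$ may depend on the step. For a corrective rule, (3.1) is the optimality condition for

$$\Phi(x,H)=\operatorname*{argmin}_{y\in H\cap X}\Delta_F(y,x).$$

Hence *a corrective rule has no consistent cycle if and only if it is a Bregman projection.*

The proof rests on three lemmas. Call $f\colon X\to\mathbf R^n$ *strictly monotone* if $(f(y)-f(x))\cdot(y-x)>0$ for all $x\ne y$. The first lemma provides a link function for short steps.

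**Lemma 2** *If $n\ge3$ and $\Phi$ has no consistent cycle, then there is a continuous, strictly monotone $f\colon X\to\mathbf R^n$ with the following property. For each compact $K\subset X$ there is $\rho>0$ such that*

$$f(\Phi_x(\xi))-f(x)\ \text{ is a positive multiple of }\xi \tag{3.2}$$

*for all $x\in K$ and $0<|\xi|\le\rho$. The map $f$ is unique up to a positive factor and an additive constant.*

By invariance of domain, $\Theta=f(X)$ is open and $g=f^{-1}$ is continuous. Let $p\in\mathbf R^n$. We call a closed directed segment in $\Theta$, with direction $e$, *admissible for $p$* if

$$e\cdot(p-g(\theta))>0$$

at each of its points $\theta$. The second lemma says that the rule can be steered along such a segment.

**Lemma 3** *Let $f$ be as in Lemma 2. If the segment from $f(x)$ to $f(y)$ is admissible for $p$, then some finite sequence of steps leads from $x$ to $y$ using only hyperplanes through $p$.*

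The third lemma concerns only $f$.

**Lemma 4** *Let $f\colon X\to\mathbf R^n$ be continuous and strictly monotone. Suppose that for no $p$ is there a closed polygon in $\Theta$ with all its sides admissible for $p$. Then $f=\nabla F$ for a strictly convex $F$.*

We first show how the theorem follows from these lemmas.

**Proof of Theorem 1** For (i), take $f$ from Lemma 2. By Lemma 3, a closed polygon admissible for some $p$ would give a consistent cycle. Lemma 4 therefore gives $f=\nabla F$. Uniqueness of $F$ follows from that of $f$. It remains to extend (3.2) to steps of arbitrary length.

Fix a step from $x$ with normal $a$ and hyperplane $\{q\mid a\cdot q=b\}$. For $a\cdot x\le\beta\le b$, the hyperplane $H_\beta=\{q\mid a\cdot q=\beta\}$ meets $X$. Let $y_\beta=\Phi(x,H_\beta)$, and call $\beta$ *good* if $f(y_\beta)-f(x)$ is a multiple of $a$.

We claim that $\beta$ is good whenever the segment from $f(y_\beta)$ to $f(x)$ lies in $\Theta$. Otherwise $e=f(x)-f(y_\beta)$ has a nonzero component $e'$ orthogonal to $a$. Fix $p_0\in H_\beta$ and let $p=p_0+\lambda e'\in H_\beta$. On the segment,

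$$e\cdot(p-g(\theta))=e\cdot(p_0-g(\theta))+\lambda|e'|^2,$$

which is positive throughout when $\lambda$ is large. Lemma 3 then leads from $y_\beta$ back to $x$ by hyperplanes through $p$. This closes a consistent cycle, so the claim holds.

Let $\beta^*\le b$ be the largest number such that all of $[a\cdot x,\beta^*]$ is good. It exists by continuity. For $\beta\le\beta^*$ the continuous curve $f(y_\beta)$ stays on one line, so it covers the segment from $f(x)$ to $f(y_{\beta^*})$. That segment therefore lies in the open set $\Theta$, and so does the segment from $f(x)$ to $f(y_\beta)$ for all $\beta$ near $\beta^*$. By the claim, $\beta^*=b$. Finally, $\eta>0$ by (2.1) and strict monotonicity.

For (ii), define $V_p(x)=-F(x)-\nabla F(x)\cdot(p-x)$ for any $p\in\mathbf R^n$. When $p\in X$, this is $\Delta_F(p,x)-F(p)$. Consider a step from $x$ to $y$ whose hyperplane contains $p$. Since the step does not overshoot, $a\cdot(p-y)\ge0$, and so

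$$V_p(x)-V_p(y)=\Delta_F(y,x)+\eta\,a\cdot(p-y)\ge\Delta_F(y,x)>0. \tag{3.3}$$

This excludes consistent cycles.

Now let $x_{t+1}=\Phi(x_t,H_t)$ be a run as in the statement, contained in a compact $K\subset X$. By (3.3), $\Delta_F(x_{t+1},x_t)\to0$. Compactness gives $|x_{t+1}-x_t|\to0$, and with (R2) also $\operatorname{dist}(x_t,H_t)\to0$.

Let $z$ be a cluster point. Take a closed ball $B$ around $z$ that misses those constraints of the run that do not contain $z$. For large $t$, if $x_t\in B$ then $z\in H_t$, and hence $\Delta_F(z,x_{t+1})\le\Delta_F(z,x_t)$. Since $\Delta_F(z,\cdot)$ is bounded away from zero on $K\setminus B$, the run eventually stays in $B$ and converges to $z$. Every constraint is used infinitely often, so every constraint contains $z$. □

Uniqueness turns symmetries of the rule into information about $F$. For instance, let $X=\mathbf R^n$ in part (i), and suppose that $\Phi$ commutes with translations. Normalize $f=\nabla F$ by $f(0)=0$. Then $f(x+v)=\lambda(v)f(x)+f(v)$ for some $\lambda(v)>0$. Exchanging $x$ and $v$ gives

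$$(\lambda(v)-1)f(x)=(\lambda(x)-1)f(v).$$

The range of $f$ is open, so $\lambda\equiv1$ and $f$ is linear. Thus the rule has the Widrow–Hoff form $y=x+\eta Q^{-1}a$ for one fixed symmetric positive definite matrix $Q$.

## 4 Geometric construction of the link function

We next prove Lemma 2. The short cycles tell us the direction that $f(y)-f(x)$ must have for each pair of nearby points. We recover $f$ from these directions by triangulation, and a third dimension makes the triangulations agree, as in Desargues' theorem. Gilboa and Schmeidler [GS03] use a similar device to obtain linear representations of rankings.

**Proof of Lemma 2** We work first in a ball $U$ given by Lemma 1. Let $x,y\in U$ be distinct. A step from $x$ to $y$ and a step from $y$ to $x$ form a cycle, so their hyperplanes must be parallel. Hence the normals of all steps between $x$ and $y$ span one line through the origin, which we denote by $L(x,y)=L(y,x)$. These lines have four properties.

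**(L1)** *The line $L(x,y)$ is continuous in $y\in U\setminus\{x\}$.* Let $y_k=\Phi_x(\xi_k)\to y$ with $|\xi_k|<\rho$. Every cluster point $\xi$ of the $\xi_k$ satisfies $\Phi_x(\xi)=y$, so it is nonzero and spans $L(x,y)$.

**(L2)** *For any $x\in U$ and any line $M$ through the origin, there are points $w$ arbitrarily near $x$ with $L(x,w)=M$.* Take $w=\Phi_x(\xi)$ with $\xi\in M$ small and nonzero.

**(L3)** *For distinct $x,y,z\in U$, the lines $L(x,y)$, $L(y,z)$ and $L(z,x)$ lie in a plane.* Otherwise the hyperplanes of a cycle through $x,y,z$ would have linearly independent normals, and hence a common point.

**(L4)** *The three lines in (L3) are all equal or all distinct.* Suppose that $L(x,y)=L(y,z)=L$ but $L(x,z)=L'\ne L$. Consider a fourth point $w$ for which $M=L(y,w)$ is not contained in the plane $L+L'$. By (L3), both $L(x,w)$ and $L(z,w)$ lie in $L+M$. If they were distinct, they would span $L+M$, and (L3) would give $L'\subset L+M$. This contradicts the choice of $w$. Therefore $L(x,w)=L(z,w)$.

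Such points $w$ are dense in $U$. Indeed, we can write $w=\Phi_y(\xi)$ and perturb $\xi$ out of $L+L'$, since $n\ge3$. By (L1), we have $L(x,w)=L(z,w)$ for all $w\in U\setminus\{x,z\}$. Now use (L2) to let $w\to x$ with $L(x,w)=L$. The limit gives $L=L'$, a contradiction. This proves (L4).

Call a map $f$ *faithful on the pair* $\{x,y\}$ if $f(y)-f(x)$ spans $L(x,y)$. Call it *faithful* if this holds for all pairs in its domain. We use two elementary facts.

*Triangulation.* Let $f$ be faithful on $\{o,s\}$, and let $L(o,x)\ne L(o,s)$. By (L3) and (L4), the lines $f(o)+L(o,x)$ and $f(s)+L(s,x)$ meet in exactly one point. This point lies off the line through $f(o)$ and $f(s)$. It is the unique value $f(x)$ that makes $f$ faithful on $\{o,x\}$ and $\{s,x\}$.

*The sixth edge.* Let $f(o),f(s),f(x),f(y)$ be affinely independent, and let $f$ be faithful on the five pairs other than $\{x,y\}$. The planes $L(o,x)+L(o,y)$ and $L(s,x)+L(s,y)$ are distinct. Both contain $f(y)-f(x)$, and by (L3) both contain $L(x,y)$. Hence $f$ is also faithful on $\{x,y\}$.

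Fix $o\in U$. For $s\ne o$ let

$$D_s=\{o,s\}\cup\{\,x\in U\setminus\{o\}\mid L(o,x)\ne L(o,s)\,\}.$$

Extend a faithful map on $\{o,s\}$ to $D_s$ by triangulation. We claim that the extension is faithful. Let $x,y\in D_s\setminus\{o,s\}$ be distinct. If $f(o),f(s),f(x),f(y)$ are affinely independent, the sixth edge argument applies.

Otherwise these four points span an affine plane $\Pi$. We have $f(x)\ne f(y)$, since equality and (L4) would give $L(o,x)=L(x,y)=L(s,x)$. So for some $t\in\{o,s\}$, the point $f(t)$ is off the line through $f(x)$ and $f(y)$. By (L2), choose $z$ with $L(o,z)$ not parallel to $\Pi$. Then $z\in D_s$ and $f(z)\notin\Pi$. By the case already treated, $f$ is faithful on $\{x,z\}$ and $\{y,z\}$. The sixth edge argument for $t,z,x,y$ proves the claim.

Now choose $s_1,s_2,s_3$ with distinct lines $L(o,s_j)$. Let $f_1$ be faithful on $D_{s_1}$, and let $f_j$ be the faithful map on $D_{s_j}$ that agrees with $f_1$ on $\{o,s_j\}$. By uniqueness of triangulation, the three maps agree on $\{o,s_1,s_2,s_3\}$, and hence wherever two of them are defined. Each point of $U$ is missing from at most one $D_{s_j}$, so each pair lies in some $D_{s_j}$. Together, the maps define a faithful $f$ on $U$.

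This map is continuous. Near any given $x$ it is obtained by triangulation from two points $o',s'$ with $L(x,o')\ne L(x,s')$, and (L1) applies. By (2.1), the quantity $(f(y)-f(x))\cdot(y-x)$ never vanishes on the connected set of pairs of distinct points of $U$. After a change of sign if necessary, $f$ is strictly monotone. For every step with both ends in $U$, the change in $f$ is then a positive multiple of the normal.

On any open subset of $U$, a faithful map is determined by its values at two points. This follows from (L2) and at most two triangulations. Hence two strictly monotone faithful maps on such a subset differ by a unique transformation $\theta\mapsto\lambda\theta+v$ with $\lambda>0$.

Finally, cover $X$ by balls $U$ and continue one of the local maps along chains of overlapping balls, using these transformations. Since $X$ is simply connected, the monodromy theorem gives a single map $f$ on $X$. It is faithful and strictly monotone on each ball. Subdividing segments shows that it is strictly monotone on $X$. For compact $K$ and sufficiently small $|\xi|$, the points $x\in K$ and $\Phi_x(\xi)$ lie in a common ball, which gives (3.2). Conversely, a map satisfying (3.2) is faithful near every point, because $\rho$ in the proof of Lemma 1 can be taken arbitrarily small. Local uniqueness and the connectedness of $X$ now give uniqueness. □

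## 5 Boosting on the probability simplex

In this section $X$ is the set of strictly positive distributions on $m$ examples. It is open in its affine hull, which has dimension $m-1$. We write the hyperplane of a step from $d_t$ as $\{d\mid d\cdot u_t=0\}$, where $u_t\in[-1,1]^m$ and $d_t\cdot u_t>0$. Thus hypotheses are confidence-rated, and we allow any initial distribution. Repeating a cycle gives a run whose edges are bounded away from zero.

The hyperplanes of a cycle have no common point in the affine hull exactly when the all-ones vector lies in the span of the $u_t$. So for $m\ge4$, Theorem 1 has the following reading. A rule that does not overshoot has the form (3.1) if and only if, in each of its cycles, some linear combination of the hypotheses gives all examples the same positive margin. Rudin et al. [RDS04] proved equality of margins for the cycles of AdaBoost. We see that this property characterizes the Bregman updates.

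Boosting itself asks for less, since the margins need not be equal. We consider two ways of forming the vote.

### 5.1 Vote weights chosen with the update

Suppose that $\alpha_t=\alpha(d_t,u_t)$ for an arbitrary positive function $\alpha$. If $\sum_t\alpha_tu_{t,i}<0$ along a cycle, then repeating the cycle makes the vote wrong on example $i$ from some round on. The next theorem shows what it takes to exclude this. Its proof combines Lemma 1 with Rockafellar's construction for cyclically monotone maps [Roc70].

**Theorem 2** *For a corrective rule on $X$ and a positive function $\alpha$, the following are equivalent.*

*(a) Along every cycle, $\sum_t\alpha_tu_{t,i}\ge0$ for all $i$.*

*(b) There is a strictly convex $F$ on $X$, with a choice of subgradients in place of $\nabla F$ in (1.2), such that every step satisfies*

$$\Delta_F(p,d_{t+1})\le\Delta_F(p,d_t)+\alpha_t\,p\cdot u_t\quad\text{for all }p\in X. \tag{5.1}$$

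**Proof** To get (a) from (b), sum (5.1) along the cycle and let $p$ tend to a vertex of the simplex.

Assume (a). By Lemma 1 and connectedness, any point of $X$ can be reached from any other. Fix a starting point. Let $\ell_i(d)$ be the supremum of $-\sum_t\alpha_tu_{t,i}$ over all finite sequences of steps from it to $d$. This is finite by (a), because one fixed return path closes all these sequences into cycles. For a step from $x$ to $y$, the definition gives

$$\ell(y)-\ell(x)+\alpha u\ge0\quad\text{in every component.} \tag{5.2}$$

Since $y\cdot u=0$, it follows that $y\cdot\ell(y)\ge y\cdot\ell(x)$.

Put $F(y)=y\cdot\ell(y)$. On each ball $U$ of Lemma 1 we have $F(y)=\max_{x\in U}y\cdot\ell(x)$. Thus $F$ is locally convex, hence convex, and $p\mapsto p\cdot\ell(x)$ supports it at $x$. With $\Delta_F(p,x)=F(p)-p\cdot\ell(x)$, inequality (5.2) gives (5.1).

Suppose that $F$ is affine on some segment. Take a step between two nearby interior points $x,y$ of that segment. Then $y\cdot\ell(x)=F(y)$ and $x\cdot\ell(y)=F(x)$. The nonnegative vector in (5.2) is therefore orthogonal to the positive vector $y$, so it is zero. But its inner product with $x$ is $\alpha\,x\cdot u>0$. Hence $F$ is strictly convex. □

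### 5.2 Vote weights chosen afterwards

Call a cycle *stalled* if some $p\in X$ satisfies $p\cdot u_t\le0$ for all its hypotheses. Then no vote with nonnegative weights gives every example a positive margin, however the weights are chosen.

We make one natural assumption. When $u$ takes only two values, examples with the same margin should have their weights multiplied by the same factor. For a corrective rule, this means that it agrees with entropy projection on two-valued $u$. On all other hypotheses the rule is only required to be continuous and corrective.

**Theorem 3** *Let $m\ge4$, and let $\Phi$ be a corrective rule on $X$ that agrees with entropy projection on two-valued margin vectors. Then $\Phi$ has no stalled cycle if and only if every step satisfies (1.5).*

**Proof** Assume (1.5), and let $p\in X$ satisfy $p\cdot u_t\le0$. Then

$$\Delta(p,d_t)-\Delta(p,d_{t+1})=\sum_ip_i\ln\frac{d_{t+1,i}}{d_{t,i}}\ge-\alpha_t\,p\cdot u_t\ge0 .$$

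If the left side were zero, (1.5) would be an equality for every $i$. That would give $\Delta(d_{t+1},d_t)=-\alpha_td_{t+1}\cdot u_t=0$, which is impossible. Hence there is no stalled cycle.

Conversely, assume that there is no stalled cycle. Let $E=\{e\in\mathbf R^m\mid\sum_ie_i=0\}$. We identify a direction in $\mathbf R^m$ with its orthogonal projection onto $E$. Then $f(d)=(\ln d_i)_i$ is a diffeomorphism from $X$ onto $E$. Let $g$ be its inverse. For a step to $y$ with normal $a\in E$, the condition $p\cdot u\le0$ reads $a\cdot(p-y)\ge0$.

We begin with an observation. Suppose that a sequence of cycles of fixed length shrinks to a point $d\in X$, and that their normals converge to $a_1,\ldots,a_k$. Then

$$0\in\operatorname{conv}\{a_1,\ldots,a_k\}. \tag{5.3}$$

Otherwise some $q\in E$ has $a_j\cdot q>0$ for all $j$. For small fixed $\varepsilon>0$, the point $p=d+\varepsilon q$ then shows that all late cycles in the sequence are stalled.

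For nonzero $e\in E$, consider steps from $x_k$ to $y_k$ such that $x_k$ converges in $X$ and $f(y_k)=f(x_k)+h_ke$ with $h_k\downarrow0$. Call any cluster point of their normals a *limit normal* of $e$. Call $e$ *regular* if its only limit normal is $e/|e|$, and likewise for $-e$.

Every two-valued $e$ is regular. Indeed, by assumption the hyperplane through $x_k$ orthogonal to $e$ takes $y_k$ back to $x_k$. This step has normal $-e/|e|$, and (5.3) applies.

Next let $e=e_1+e_2$, where $e_1$ and $e_2$ are regular and linearly independent. By Lemma 1, we can return from $y_k$ to $x_k$ in two steps that change $f$ by $-h_ke_1$ and $-h_ke_2$. By (5.3), every limit normal of $e$ lies in the cone generated by $e_1$ and $e_2$. This cone does not contain $-e$. Hence *if $e$ has two such decompositions in different planes, then $e$ is regular.*

As in the construction of a Möbius net, it follows that every nonconstant integer vector $e$ is regular. We use induction on its range $N=\max_ie_i-\min_ie_i$. Let $A$ be the set of coordinates where $e$ is maximal, and write $1_S$ for the indicator of a set $S$. Call a coordinate *intermediate* if $e$ is neither maximal nor minimal there.

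- If no coordinate is intermediate, then $e$ is two-valued. This covers $N=1$.
- Suppose that two coordinates $i,j$ are intermediate. For $S=A$, $A\cup\{i\}$ and $A\cup\{j\}$, the vector $e-1_S$ has range $N-1$ and is regular. The three vectors $1_S$ are linearly independent in $E$. So the decompositions $e=(e-1_S)+1_S$ do not all lie in one plane, and $e$ is regular.
- Suppose that exactly one coordinate is intermediate. Since $m\ge4$, after replacing $e$ by $-e$ if necessary, $A$ has two elements $i,j$. Then $e-1_A$ is regular by induction, and $e-1_{\{i\}}$ is regular by the previous case. The two resulting planes differ, because only in the first do all vectors have equal $i$th and $j$th coordinates.

Now take a step from $d$ to $d'$ with margin vector $u$, and a point $p\in X$ with $p\cdot u\le0$. Note that $p\ne d$. Suppose, for a contradiction, that $\Delta(p,d')>\Delta(p,d)$.

The function $V(\theta)=\Delta(p,g(\theta))$ is smooth and strictly convex on $E$, with gradient $g(\theta)-p$ and minimum at $f(p)$. Its value and the direction from $f(p)$ are smooth coordinates on $E\setminus\{f(p)\}$. Since the sphere of directions is connected, there is a smooth path from $f(d')$ to $f(d)$ along which $V$ has a negative derivative.

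Replace this path by a fine inscribed polygon. The direction of each side is a positive combination of integer vectors with directions arbitrarily close to it. We can therefore replace each side by a fine staircase with regular directions. This gives a polygonal path with the same endpoints, every side of which has a regular direction $e$ and satisfies $e\cdot(p-g(\theta))>0$ throughout.

Cut these sides into short pieces. By Lemma 1, each piece is realized by a step. By regularity and compactness, the normals of these steps are uniformly close to the directions of their sides. So $a\cdot(p-y)>0$ for all of them, and together with the step from $d$ to $d'$ they form a stalled cycle. This is the desired contradiction.

Thus $\sum_ip_i\ln(d'_i/d_i)\ge0$ for all $p\in X$ with $p\cdot u\le0$. By scaling and continuity, the same holds for all $p\ge0$ with $p\cdot u\le0$. Farkas' lemma gives $\alpha\ge0$ with $\ln(d'_i/d_i)\ge-\alpha u_i$ for all $i$. Since $d'\ne d$, we have $\alpha>0$. □

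Condition (1.5) is just what the error analysis of Schapire and Singer [SS98] needs. Put

$$Z_t=\max_i\frac{d_{t,i}\exp(-\alpha_tu_{t,i})}{d_{t+1,i}}\le1 .$$

Then $d_{T+1,i}\prod_tZ_t\ge d_{1,i}\exp(-\sum_t\alpha_tu_{t,i})$, so the training error under $d_1$ is at most $\prod_tZ_t$. Moreover, $Z_t\ge\sum_id_{t,i}\exp(-\alpha_tu_{t,i})$, with equality only for the update (1.1). Hence this analysis applies to every rule in Theorem 3 that does not stall, and entropy projection gives the smallest factor $Z_t$.

The inequality in (1.5) cannot be strengthened to (1.1). Consider $d'_i=d_i/(1+\alpha u_i)$, with $\alpha$ chosen so that $d'$ is positive and $d'\cdot u=0$. This is a corrective rule, and it satisfies (1.5) because $1+z\le e^z$. If the ratios $r_i=d'_i/d_i$ take at least three values, then the vectors $(1/r_i-1)_i$, $(r_i-1)_i$ and $(1)_i$ are linearly independent. The steps from $d$ to $d'$ and back therefore form a consistent cycle, so this rule is not a Bregman projection. It also follows that Theorem 1 would be false if the common point of a consistent cycle were required to lie in $X$.

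## 6 Conclusions

Deriving an update from a Bregman divergence is usually regarded as one convenient way to design an algorithm. We have shown that for continuous error-reducing rules without memory, in three or more dimensions, it is forced by the requirement not to cycle on solvable linear systems. The only choices left are the convex function and the learning rates.

Our results do not cover rules with additional memory, such as the totally corrective update. The boosting characterizations use confidence-rated hypotheses, and they concern periodic failure and not rates of convergence. We also do not have an exact description of all continuous rules without stalled cycles when the assumption on two-valued hypotheses is dropped.

## A Constructing long cycles

### A.1 Steering along a segment

**Proof of Lemma 3** By compactness of the segment, it is enough to prove a local statement. Let $e$ be a unit vector with $e\cdot(p-x_0)>0$. We show that for all $x$ near $x_0$ and all small $h>0$, two steps with hyperplanes through $p$ lead from $x$ to $g(f(x)+he)$.

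Let $K\subset X$ be a closed ball around $x_0$, and take $\rho$ for $K$ from Lemma 2. For $x\in K$ and a unit vector $a$, let $r$ be the number $a\cdot(p-x)$ truncated to $[-\rho,\rho]$. Define $\sigma$ by

$$f(\Phi_x(ra))=f(x)+\sigma(x,a)\,a .$$

We call this the *move* from $x$ along $a$. The function $\sigma$ is continuous and has the sign of $a\cdot(p-x)$. By compactness, there is $\sigma_0>0$ such that $|\sigma|\ge\sigma_0$ whenever $|r|=\rho$. Hence a move with $0<|\sigma|<\sigma_0$ is a step whose hyperplane contains $p$.

Fix a unit vector $e'$ orthogonal to $e$. For $x$ near $x_0$ and $\tau\ge0$, let $a(x,\tau)$ be the unit vector in the direction

$$e'+\left(\tau-\frac{e'\cdot(p-x)}{e\cdot(p-x)}\right)e .$$

It is never parallel to $e$, and $a(x,\tau)\cdot(p-x)$ has the sign of $\tau$. Let $z(x,\tau)$ be the result of the move from $x$ along $a(x,\tau)$, so that $z(x,0)=x$. Fix $\tau_1>0$ so small that $z(x,\tau)\in K$ and $\sigma(x,a(x,\tau))<\sigma_0/2$ for all $x$ near $x_0$ and all $\tau\in[0,\tau_1]$.

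After this first move, the remaining displacement is

$$v(\tau)=he-\sigma(x,a(x,\tau))\,a(x,\tau),$$

which is nonzero. Consider the continuous function

$$\psi(\tau)=\sigma\!\left(z(x,\tau),\frac{v(\tau)}{|v(\tau)|}\right)-|v(\tau)| .$$

For $x$ near $x_0$ and small $h$, we have $\psi(0)=\sigma(x,e)-h>0$.

Write $a=a(x_0,\tau_1)$ and $z=z(x_0,\tau_1)$. As $(x,h)\to(x_0,0)$,

$$\psi(\tau_1)\to\sigma(z,-a)-\sigma(x_0,a).$$

This limit is negative. Indeed, by (R2), the move from $z$ along $-a$ uses the same hyperplane through $p$ as the move from $x_0$ to $z$. It ends at a point $z'$ that is closer to this hyperplane than $x_0$ is, so $a\cdot(z'-x_0)>0$. Since $f(z')-f(x_0)=(\sigma(x_0,a)-\sigma(z,-a))\,a$, strict monotonicity gives the asserted sign.

Therefore, for $x$ near $x_0$ and small $h<\sigma_0/2$, we have $\psi(\tau)=0$ for some $\tau\in(0,\tau_1)$. The move from $z(x,\tau)$ along $v(\tau)/|v(\tau)|$ then ends exactly at $g(f(x)+he)$. Both moves have $0<\sigma<\sigma_0$, so both are steps with hyperplanes through $p$. □

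### A.2 Integrating the link function

For smooth vector fields, the idea that the absence of closed improving paths forces a symmetry condition is familiar from consumer theory [HR79]. Our $f$ need not be differentiable. We therefore pass to Minty's Lipschitz parametrization of its graph [Min62, AA99].

**Proof of Lemma 4** We first treat the linear case. Let $M$ be a nonsymmetric matrix with $\zeta\cdot M\zeta\ge0$ for all $\zeta$. We claim that there is a closed polygon whose vertices satisfy

$$(\zeta_{j+1}-\zeta_j)\cdot M\zeta_{j+1}<0\quad\text{for all }j. \tag{A.1}$$

Restrict the bilinear form of $M$ to a plane on which it is not symmetric. In suitable orthonormal coordinates its matrix is $S+\kappa R$, where $S$ is symmetric and positive semidefinite, $R$ is a rotation by a right angle, and $\kappa>0$. For $\mu>0$ let $S_\mu=S+\mu I$. The equation $\zeta'=-RS_\mu\zeta$ has a periodic solution on the ellipse $\zeta\cdot S_\mu\zeta=1$. On this ellipse, $|\zeta|^2\le1/\mu$ and $|S_\mu\zeta|^2\le\|S_\mu\|$. Hence

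$$\zeta'\cdot M\zeta=\mu\,(RS_\mu\zeta)\cdot\zeta-\kappa\le\sqrt{\mu\|S_\mu\|}-\kappa ,$$

which is negative for small $\mu$. A sufficiently fine inscribed polygon satisfies (A.1).

Now consider the map $x\mapsto x+f(x)$. By monotonicity and invariance of domain, it is a homeomorphism from $X$ onto an open set $W$. Its inverse $J$ is monotone and 1-Lipschitz. Let $z_0$ be a point at which $J$ has a derivative $A$, and put

$$M=(I-A)^{\top}A=A-A^{\top}A .$$

Monotonicity of $f$ gives $\zeta\cdot M\zeta\ge0$ for all $\zeta$.

Suppose that $A$ is not symmetric. Then neither is $M$, and we can take a polygon satisfying (A.1). Put

$$p=J(z_0),\qquad x_j=J(z_0+\varepsilon\zeta_j),\qquad\theta_j=f(x_j)=z_0+\varepsilon\zeta_j-x_j .$$

For small $\varepsilon>0$, the polygon with vertices $\theta_j$ lies in $\Theta$, and

$$(\theta_{j+1}-\theta_j)\cdot(p-x_{j+1})=-\varepsilon^2(\zeta_{j+1}-\zeta_j)\cdot M\zeta_{j+1}+o(\varepsilon^2)>0 .$$

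For $\theta$ on the side from $\theta_j$ to $\theta_{j+1}$, monotonicity gives $(\theta_{j+1}-\theta_j)\cdot(x_{j+1}-g(\theta))\ge0$. Adding the two inequalities shows that every side is admissible for $p$, contrary to the assumption.

By Rademacher's theorem, $J$ therefore has a symmetric derivative almost everywhere. Since $J$ is Lipschitz, its curl vanishes in the sense of distributions. The set $W$ is simply connected, so $J=\nabla\varphi$ for a continuously differentiable $\varphi$ on $W$.

Define $\widetilde F(x)=x\cdot z-\varphi(z)$, where $z=x+f(x)$. Let $x'$ be near $x$, and let $z'=x'+f(x')$. Monotonicity of $J$ on the segment from $z$ to $z'$ gives

$$x\cdot(z'-z)\le\varphi(z')-\varphi(z)\le x'\cdot(z'-z),$$

and hence

$$(x'-x)\cdot z\le\widetilde F(x')-\widetilde F(x)\le(x'-x)\cdot z' .$$

Since $z'\to z$ as $x'\to x$, we obtain $\nabla\widetilde F(x)=x+f(x)$. Thus $F(x)=\widetilde F(x)-|x|^2/2$ has gradient $f$. It is strictly convex because $f$ is strictly monotone. □

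## B The two-dimensional case

We show that Theorem 1(i) fails for $n=2$. For $H=\{q\mid a\cdot q=b\}$, define the corrective rule

$$\Phi(x,H)=x+\frac{b-a\cdot x}{a_1^4+a_2^4}\,(a_1^3,a_2^3).$$

This is the planar version of the rule that cycles on (1.4).

Consider a step from $x$ to $y$, and let $p\in H$. Then $y-p$ is a multiple of $(a_2,-a_1)$. The gradient of $\|\cdot\|_4^4$ at $y-p$ is therefore a multiple of $(a_2^3,-a_1^3)$, which is orthogonal to $x-y$. By strict convexity, $\|y-p\|_4<\|x-p\|_4$. Hence the rule has no consistent cycle.

Suppose that it had a link function $f$ as in (3.1). Any two distinct points are joined by a step, so $f(y)-f(x)$ would always be a positive multiple of the componentwise cube root of $y-x$. Horizontal and vertical displacements show that $f(x)=(f_1(x_1),f_2(x_2))$. The displacement $(1,1)$ then gives

$$f_1(s+1)-f_1(s)=f_2(t+1)-f_2(t)=c>0$$

for all $s$ and $t$. Thus $f(8,1)-f(0,0)=c\,(8,1)$, which is not a multiple of $(2,1)$. So no link function exists.
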